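\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\CH}{CH}
\DeclareMathOperator{\DT}{DT}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Bin}{Bin}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\gb}{\mathbf{g}}
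\newcommand{\hb}{\mathbf{h}}
\newcommand{\kb}{\mathbf{k}}
\newcommand{\mb}{\mathbf{m}}
\newcommand{\pb}{\mathbf{p}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\be}{\boldsymbol{\beta}}
\newcommand{\nb}{\boldsymbol{\nu}}

\begin{document}

\title{Locality Regularized Reconstruction: The Exact Recovery Threshold and Its Law for Random Dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Locality regularized least squares represents a vector $\y\in\R^d$ as a convex combination of $n$ atoms, with a penalty of strength $\rho$ on the use of distant atoms. Mueller, Murphy and Tasissa proved that its solution identifies the Delaunay simplex containing $\y$ when $\rho$ is below a bound that depends on this unknown simplex. For random atoms their bound is $O(n^{-2/d})$. We replace it by the exact threshold, and show that for random atoms this threshold does not deteriorate with $n$. As $n\to\infty$ it has a limit law that is the same for every sampling density and almost every query. Under this law, $\rho\le\varepsilon/(d+d\sqrt{d+1})$ succeeds with probability at least $1-\varepsilon$. The order $d^{-3/2}$ is optimal, and we compute the success probability on this scale as $d\to\infty$. For log-concave densities we also prove a bound that holds for every $n\ge d+1$. In particular, for atoms drawn uniformly from a convex body, it suffices to take $\rho$ polynomially small in the dimension and in the relative depth of the query, whatever the number of atoms.
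\end{abstract}

\section{Introduction}

Sparse codes are easiest to interpret when the few atoms that they use resemble the point being encoded. This is the aim of local dictionary learning \cite{tasissa}, and also of penalized synthetic controls in econometrics \cite{abadie}. Both lead to the same optimization problem. Given atoms $\X=[\x_1,\ldots,\x_n]\in\R^{d\times n}$ and a query $\y$ in their convex hull, the \emph{exact} problem asks for the most local convex combination that reproduces $\y$:
\begin{equation}\label{eqn:exact}
\argmin_{\w\in\Delta^n}\ \sum_{i=1}^n w_i\|\x_i-\y\|^2\quad\text{s.t.}\quad \X\w=\y. \tag{E}
\end{equation}
Here $\Delta^n$ is the probability simplex. For atoms in general position, the solution consists of the barycentric coordinates of $\y$ in the Delaunay simplex that contains it \cite{tasissa,mueller}. In practice the constraint is traded for a least squares term, which gives the \emph{relaxed} problem
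\begin{equation}\label{eqn:relaxed}
\argmin_{\w\in\Delta^n}\ \frac12\|\X\w-\y\|^2+\rho\sum_{i=1}^n w_i\|\x_i-\y\|^2,\qquad \rho>0. \tag{R}
\end{equation}

Let $\y$ be interior to a Delaunay simplex with vertex set $S$. We say that \eqref{eqn:relaxed} \emph{recovers} $S$ if its solution is unique and has positive entries exactly at the atoms of $S$. The main theorem of Mueller, Murphy and Tasissa \cite[Theorem 2]{mueller} guarantees recovery when
\begin{equation}\label{eqn:old}
\rho<\frac{\delta^2}{C},\qquad \delta:=\min_{\z\in\partial S}\|\z-\y\|,\qquad C:=\max_i\|\x_i-\y\|^2-\min_i\|\x_i-\y\|^2,
\end{equation}
where $\partial S$ is the boundary of the simplex. Their experiments show that much larger values of $\rho$ often work.

Condition \eqref{eqn:old} gives little help in choosing $\rho$. It involves the simplex that one is trying to find, and it tends to zero as the dictionary is refined. Taking $\rho$ extremely small is not a remedy, since this causes numerical difficulties \cite[Section 4]{mueller}. This paper determines exactly which $\rho$ give recovery, and shows that for random dictionaries $\rho$ can be chosen before the atoms, or even their number, are known.

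\subsection{Summary of Contributions}

\begin{enumerate}[label=(\roman*)]
\item Theorem \ref{thm:exact} shows that recovery holds if and only if $\rho<\rho^*$, where $\rho^*$ is an explicit function of the barycentric coordinates of $\y$ and of the circumcenter of $S$. Its hypotheses are those of \cite[Theorem 2]{mueller}. The threshold $\rho^*$ is always at least twice the bound \eqref{eqn:old}, and the ratio is unbounded.

\item For independent atoms with an arbitrary common density, Theorem \ref{thm:universal} shows that $\rho^*$ has a limit law as $n\to\infty$ that depends only on $d$. It therefore exceeds \eqref{eqn:old} by a factor of order at least $n^{2/d}$. Theorem \ref{thm:dimension} shows that the limiting recovery probability $\Psi_d(\rho)$ satisfies
\[
\Psi_d(\rho)\ge1-\rho\, d\,(1+\sqrt{d+1}),\qquad
\lim_{d\to\infty}\Psi_d(s\,d^{-3/2})=\E\Big[\xi^2e^{-s\sqrt{2/\pi}/|\xi|}\Big],
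\]
where $\xi$ is a standard normal variable. Thus $d^{-3/2}$ is the critical scale of regularization for large dictionaries.

\item Theorem \ref{thm:alln} bounds the failure probability for log-concave densities and every $n\ge d+1$. For example, let the atoms be uniform in a convex body of diameter $D$ that contains the ball of radius $r$ about $\y$. Then every
\[
\rho\le\Big(\frac{\varepsilon r}{46D}\Big)^4(d+1)^{-10}
\]
gives recovery with probability at least $1-\varepsilon$, conditionally on $\y$ lying in the convex hull of the atoms. We do not claim that these exponents are optimal.
\end{enumerate}

\subsection{Paper Organization}
Section \ref{sec:background} reviews related work and the two integral formulas that we use. Section \ref{sec:theory} contains the theorems and their proofs, first for a fixed dictionary and then for a random one. Section \ref{sec:examples} works out examples, and Section \ref{sec:conclusion} concludes.

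\subsection{Notation}
Matrices and vectors are set in bold, and $\|\cdot\|$ is the Euclidean norm. We write $\CH$ for the convex hull, $\vol$ for Lebesgue measure, $B(\y,r)$ for a closed ball and $a_+=\max(a,0)$. The indices of a set $S$ of atoms form the set $I(S)$. A binomial variable is denoted $\Bin(n,p)$. Throughout,
\[
t:=\frac{2\rho}{1+2\rho}\in(0,1).
\]

\section{Background}\label{sec:background}

\subsection{Locality Regularization}

Problem \eqref{eqn:exact} was analyzed in the setting of dictionary learning by Tasissa, Tankala, Murphy and Ba \cite{tasissa}. Problem \eqref{eqn:relaxed} is the penalized synthetic control program of Abadie and L'Hour \cite{abadie}. They proved that its solution is generically unique, has at most $d+1$ nonzero entries, and is supported on the Delaunay face that contains the \emph{fitted} point $\X\w$. Abadie and Shang \cite{shang} study the limit $\rho\downarrow0$ and the Delaunay simplex that it selects as the metric on $\R^d$ varies. For recovery of the simplex that contains the \emph{query} at a positive $\rho$, the best guarantee that we know of is \eqref{eqn:old}.

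Our deterministic argument is elementary. It solves the optimality conditions on a candidate support, as is standard for $\ell_1$ regularization \cite{fuchs}. Most of the work in this paper lies in the analysis of the resulting threshold for random atoms.

\subsection[Triangulations on Rd]{Triangulations on $\R^d$}

As in \cite{mueller}, $\X$ is in \emph{general position} if its affine hull is $\R^d$ and no sphere passes through $d+2$ atoms. The Delaunay triangulation $\DT(\X)$ of $\CH(\X)$ is then unique. An affinely independent set $S$ of $d+1$ atoms spans one of its simplices if and only if the closed circumscribed ball $B_S$ contains no other atom. Equivalently, the atoms nearest to the circumcenter of $S$ are exactly those of $S$.

Each Delaunay face $F$ has a dual Voronoi face $\mathrm{Vor}(F)$, which consists of the points whose nearest atoms include $F$. The sets $\frac12\CH(F)+\frac12\mathrm{Vor}(F)$ form Edelsbrunner's \emph{mixed complex} \cite{edelsbrunner}; see also \cite{nikitenko}. Remark \ref{rem:mixed} relates it to \eqref{eqn:relaxed}.

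\subsection{Random Simplices}

We use two Blaschke--Petkantschin formulas \cite[Theorems 7.3.1 and 7.2.7]{schneider}. Let $d\ge2$. First, write $d+1$ affinely independent points as $\x_i=\cb+R\ub_i$ with $R>0$ and unit vectors $\U=[\ub_0,\ldots,\ub_d]$. Let $V(\U)=\vol\CH(\U)$. With $d\ub_i$ denoting surface measure,
\begin{equation}\label{eqn:BPsphere}
d\x_0\cdots d\x_d=d!\,R^{d^2-1}\,V(\U)\;d\cb\,dR\,d\ub_0\cdots d\ub_d .
\end{equation}
Second, write $d$ linearly independent points as $\ab_i=\tau\nb+\hb_i$, where $\tau>0$, $\nb$ is a unit vector and $\hb_i\in\nb^\perp$. Then, for a constant $c_d$,
\begin{equation}\label{eqn:BPplane}
d\ab_1\cdots d\ab_d=c_d\,\vol_{d-1}\big(\CH(\hb_1,\ldots,\hb_d)\big)\;d\hb_1\cdots d\hb_d\,d\tau\,d\nb .
\end{equation}

The law of the Poisson--Delaunay simplex that covers a given point is classical and goes back to Miles \cite[Section 10.2]{schneider}. Gusakova and Th\"ale \cite{gusakova} studied its volume in high dimension. What we need is the behavior of the barycentric coordinates of its circumcenter.

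For finite $n$ we show that nearly degenerate simplices are unlikely by deforming them into better ones of comparable density. Comparisons of this type are familiar from the smoothed analysis of linear programming \cite{spielman,huiberts}. We combine them with a form of the sampling lemma of G\"artner and Welzl \cite{gartner}, which removes the dependence on $n$.

\section{Analysis of Locality Regularization}\label{sec:theory}

\subsection{The Exact Threshold}

We begin by rewriting the optimality conditions of \eqref{eqn:relaxed} as a nearest neighbor condition.

\begin{lemma}\label{lem:kkt}
Let $\X$, $\y$ and $\rho>0$ be arbitrary. For $\w\in\Delta^n$ put $\pb(\w)=\y+(\y-\X\w)/(2\rho)$. Then $\w$ solves \eqref{eqn:relaxed} if and only if every $\x_i$ with $w_i>0$ is an atom nearest to $\pb(\w)$. Moreover, $\X\w$ is the same for all solutions.
\end{lemma}

\begin{proof}
The $i$th partial derivative of the objective is
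\[
\langle\x_i,\X\w-\y\rangle+\rho\|\x_i-\y\|^2=\rho\big(\|\x_i-\pb(\w)\|^2+\|\y\|^2-\|\pb(\w)\|^2\big).
\]
A point of $\Delta^n$ minimizes a differentiable convex function if and only if it is supported on the coordinates with the smallest partial derivative. This proves the first claim. The objective is a strictly convex function of $\X\w$ plus a linear function of $\w$, which proves the second.
\end{proof}

\begin{definition}
Let $\y$ be interior to a $d$-simplex of $\DT(\X)$ with vertices $S$ and circumcenter $\cb$. Let $\al$ and $\be$ be the barycentric coordinates of $\y$ and $\cb$ with respect to $S$, extended by zero outside $I(S)$. The \emph{recovery threshold} is
\[
\rho^*:=\min_{i:\ \beta_i>\alpha_i}\ \frac{\alpha_i}{2(\beta_i-\alpha_i)},
\]
with $\rho^*=\infty$ if $\y=\cb$.
\end{definition}

Since $\alpha_i+2\rho(\alpha_i-\beta_i)=(1+2\rho)(\alpha_i-t\beta_i)$, we have
\begin{equation}\label{eqn:criterion}
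\rho<\rho^*\quad\Longleftrightarrow\quad \alpha_i>t\beta_i\ \text{ for all } i\in I(S).
\end{equation}

\begin{theorem}\label{thm:exact}
Let $\X$ be in general position, and let $\y$ be interior to a $d$-simplex of $\DT(\X)$ with vertices $S$ and circumcenter $\cb$.
\begin{enumerate}[label=(\roman*)]
\item For $0<\rho\le\rho^*$, the unique solution of \eqref{eqn:relaxed} is $\w_\rho=\al+2\rho(\al-\be)$, and $\X\w_\rho=\y+2\rho(\y-\cb)$.
\item For $\rho<\rho^*$, \eqref{eqn:relaxed} recovers $S$. For $\rho\ge\rho^*$, no solution has support $I(S)$.
\item Let $\omega$ be the minimal width of $\CH(S)$, and let $\delta$ and $C$ be as in \eqref{eqn:old}. If $\y\neq\cb$, then
\[
\rho^*\ \ge\ \frac{\delta}{2\|\y-\cb\|}\ \ge\ \frac{\omega\delta}{C}\ \ge\ \frac{2\delta^2}{C}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\vb=\al+2\rho(\al-\be)$. Its entries sum to one and $\X\vb=\y+2\rho(\y-\cb)$. It is nonnegative exactly when $\rho\le\rho^*$, and positive on $I(S)$ exactly when $\rho<\rho^*$.

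Suppose that $\rho\le\rho^*$. Then $\pb(\vb)=\cb$, whose nearest atoms are those of $S$, so $\vb$ is a solution by Lemma \ref{lem:kkt}. Any solution $\w$ has $\X\w=\X\vb$. Hence $\pb(\w)=\cb$ and $\w$ vanishes outside $I(S)$, so $\w=\vb$ by uniqueness of barycentric coordinates. This proves (i) and the first half of (ii).

Conversely, let $\rho$ be arbitrary and let $\w$ be a solution with support $I(S)$. By Lemma \ref{lem:kkt}, $\pb(\w)$ is equidistant from the points of $S$, so it equals $\cb$. Then $\X\w=\X\vb$ and again $\w=\vb$. Thus $\vb$ is positive on $I(S)$, and $\rho<\rho^*$.

For (iii), the point $\y+2\rho^*(\y-\cb)$ lies on $\partial S$, which gives the first inequality. If $R$ is the circumradius, then
\[
\|\x_i-\y\|^2=R^2-\|\cb-\y\|^2+2\langle\x_i-\y,\cb-\y\rangle\qquad (i\in I(S)).
\]
Therefore $C\ge2\omega\|\cb-\y\|$. Finally, $\omega\ge2\delta$ because $B(\y,\delta)\subset\CH(S)$.
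\end{proof}

\begin{corollary}\label{cor:fraction}
If $\y$ is uniformly distributed in $\CH(S)$, then \eqref{eqn:relaxed} recovers $S$ with probability
\[
\Big(1-\frac t2\big(1+\|\be\|_1\big)\Big)_+^d .
\]
\end{corollary}

\begin{proof}
The vector $\al$ is uniform on a probability simplex. The constraints $\alpha_i>t(\beta_i)_+$ cut out a copy of this simplex scaled by $(1-t\sum_i(\beta_i)_+)_+$. Since $\sum_i\beta_i=1$, we have $\sum_i(\beta_i)_+=(1+\|\be\|_1)/2$.
\end{proof}

\begin{remark}\label{rem:mixed}
The definition of $\pb(\w)$ can be read as $\y=(1-t)\X\w+t\,\pb(\w)$. So for every $\y\in\R^d$ and $\rho>0$, Lemma \ref{lem:kkt} says that a Delaunay face $F$ is the support of a solution exactly when
\[
\y\in(1-t)\operatorname{relint}\CH(F)+t\operatorname{Vor}(F).
\]
For $\rho=1/2$, the closures of these regions are the cells of the mixed complex.
\end{remark}

\subsection{Large Random Dictionaries}

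From now on $d\ge2$, $n\ge d+1$, the query $\y$ is fixed, and the atoms are drawn independently from a probability measure $\mu$ with density $f$. Almost surely $\X$ is in general position and $\y$ lies on no hyperplane through $d$ atoms. Thus $S$ and $\rho^*$ are defined whenever $\y\in\CH(\X)$. Otherwise we put $\rho^*=0$. By Theorem \ref{thm:exact}, the probability of recovery is $\Pb(\rho^*>\rho)$.

In the proofs we translate so that $\y=\mathbf 0$. Let $\Omega\subset(\R^d)^{d+1}$ be the set of tuples $S=(\x_0,\ldots,\x_d)$ whose convex hull contains $\mathbf 0$ in its interior. List the vertices of the Delaunay simplex containing $\mathbf 0$ in uniformly random order. By the empty ball criterion, the resulting tuple has the sub-probability density
\begin{equation}\label{eqn:density}
F_n(S)=\binom n{d+1}\big(1-\mu(B_S)\big)^{n-d-1}\prod_{i=0}^df(\x_i),\qquad S\in\Omega .
\end{equation}
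Its total mass is $P_n:=\Pb(\y\in\CH(\X))$.

A tuple in $\Omega$ is described uniquely by its circumradius $R$, the unit vectors $\U=[\ub_0,\ldots,\ub_d]$ that point from its circumcenter to its vertices, and the barycentric coordinates $\al$ of the origin:
\begin{equation}\label{eqn:coords}
\x_i=\cb+R\ub_i,\qquad \cb=-R\sum_{j}\alpha_j\ub_j .
\end{equation}
The vector $\be$ depends only on $\U$, through $\sum_i\beta_i\ub_i=\mathbf 0$ and $\sum_i\beta_i=1$.

\begin{definition}
Let $\Lambda_d$ be the probability measure proportional to $V(\U)^2\,d\ub_0\cdots d\ub_d$, and let
\[
\Psi_d(\rho):=\int\Big(1-\frac t2\big(1+\|\be(\U)\|_1\big)\Big)_+^d\,\Lambda_d(d\U).
\]
\end{definition}

\begin{lemma}\label{lem:coords}
Let $v=\vol(B_S)$, and let $d\al$ be the uniform probability measure on $\Delta^{d+1}$. Lebesgue measure on $\Omega$ equals $(d+1)v^d\,dv\;\Lambda_d(d\U)\,d\al$.
\end{lemma}

\begin{proof}
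For fixed $R$ and $\U$, \eqref{eqn:coords} gives $d\cb=R^dV(\U)\,d\al$. So \eqref{eqn:BPsphere} becomes
\[
d!\,R^{d(d+1)-1}V(\U)^2\,dR\,d\ub_0\cdots d\ub_d\,d\al,
\]
and it remains to check the constant. A $k\times k$ matrix with independent, identically distributed columns has mean squared determinant equal to $k!$ times the determinant of the second moment matrix of a column. Apply this to the columns $(\ub_i,1)$ with $\ub_i$ uniform on the sphere. The mean of $(d!\,V(\U))^2$ is then $(d+1)!\,d^{-d}$. If $\kappa_d$ is the volume of the unit ball, the tuples of circumradius at most $R$ therefore have measure
\[
d!\,\frac{R^{d(d+1)}}{d(d+1)}\,(d\kappa_d)^{d+1}\,\frac{(d+1)!}{d^d\,(d!)^2}=(\kappa_dR^d)^{d+1}.\qedhere
\]
\end{proof}

The threshold $\rho^*$ depends on $\U$ and $\al$ but not on $R$. This is why it survives the refinement of the dictionary.

\begin{theorem}\label{thm:universal}
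\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Suppose that $f$ is a positive constant on $B(\y,r)$, and let $p=\mu(B(\y,r/2))$. For all $n\ge d+1$ and $\rho>0$,
\[
\big|\Pb(\rho^*>\rho)-\Psi_d(\rho)\big|\le\Pb\big(\Bin(n,p)\le d\big).
\]
\item Let $f$ be any density, and let $\y$ be a Lebesgue point of $f$ with $f(\y)>0$, as is the case for $\mu$-almost every $\y$. Then
\[
\lim_{n\to\infty}\ \sup_{\rho>0}\big|\Pb(\rho^*>\rho)-\Psi_d(\rho)\big|=0,
\]
whereas the bound $\delta^2/C$ in \eqref{eqn:old} is $O(n^{-2/d})$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
By Corollary \ref{cor:fraction}, $\Psi_d(\rho)$ is the probability that $\rho^*>\rho$ when $(\U,\al)$ has law $\Lambda_d\otimes d\al$.

(i) On the event $\{\y\in\CH(\X),\ R<r/2\}$ the ball $B_S$ lies in $B(\y,r)$, so \eqref{eqn:density} depends only on $R$. By Lemma \ref{lem:coords}, the conditional law of $(\U,\al)$ given this event is $\Lambda_d\otimes d\al$. The same lemma, with the substitution $x=f(\y)v$, shows that the event has probability
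\[
\binom n{d+1}\int_0^p(d+1)x^d(1-x)^{n-d-1}\,dx=\Pb\big(\Bin(n,p)\ge d+1\big).
\]
The claim follows.

(ii) Let $\lambda_n=(nf(\mathbf 0))^{1/d}$ and $f_n(\x)=f(\x/\lambda_n)/f(\mathbf 0)$. Because $\mathbf 0$ is a Lebesgue point, $f_n\to1$ in $L^1$ on bounded sets. The rescaled tuple $\lambda_nS$ has the sub-probability density
\[
\binom n{d+1}n^{-(d+1)}\Big(1-\frac1n\int_{B_S}f_n\Big)^{n-d-1}\prod_{i=0}^df_n(\x_i).
\]
Every subsequence has a further subsequence along which $f_n\to1$ almost everywhere. Along it, this density converges almost everywhere on $\Omega$ to $e^{-\vol(B_S)}/(d+1)!$. By Lemma \ref{lem:coords}, the limit is a probability density under which $(\U,\al)$ has law $\Lambda_d\otimes d\al$. Scheff\'e's lemma gives convergence in $L^1(\Omega)$ along the further subsequence, and hence along the whole sequence. Rescaling does not change $\rho^*$, so the first claim follows.

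The same convergence shows that $\lambda_nR$ is tight. The second claim follows because $\delta\le R$, while $C$ is almost surely positive and does not decrease when atoms are added.
\end{proof}

\subsubsection{Dependence on the Dimension}

To evaluate $\Psi_d$ we express $\be$ through the kernel of a Gaussian matrix. Let $\G=[\gb_0,\ldots,\gb_d]$ be a $d\times(d+1)$ matrix of independent standard normal variables. Let $m_i$ be $(-1)^i$ times the determinant of $\G$ with column $i$ deleted. Then $\G\mb=\mathbf 0$ and $\E m_i^2=d!$. Let $\Q$ be the probability measure with density $\|\mb\|^2/(d+1)!$ relative to the Gaussian law, and put
\[
\ub_i=\frac{\gb_i}{\|\gb_i\|},\qquad \kb=\frac{\mb}{\|\mb\|},\qquad b_i=\frac{k_i\|\gb_i\|}{\sqrt d},\qquad Z=\sum_{i=0}^db_i .
\]

\begin{lemma}\label{lem:gauss}
We have $\E_\Q Z^2=\E_\Q\|\bb\|^2=1$. Under the probability measure $Z^2\,d\Q$, the matrix $\U$ has law $\Lambda_d$ and $\be(\U)=\bb/Z$. Under $\Q$, as $d\to\infty$, $\|\bb\|_1/\sqrt d\to\sqrt{2/\pi}$ in probability and $|Z|\to|\xi|$ in distribution, where $\xi$ is standard normal.
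\end{lemma}

\begin{proof}
By the Cauchy--Binet formula, $\|\mb\|^2=\det(\G\G^T)$. So $\Q$ is invariant under $\G\mapsto\G\mathbf O$ for every orthogonal matrix $\mathbf O$, and this map sends $\kb$ to $\pm\mathbf O^T\kb$. There are two consequences. First, up to a global sign, $\kb$ is uniform on the unit sphere of $\R^{d+1}$. Second, taking $\mathbf O$ diagonal, the conditional law of $|Z|$ given $(|b_i|)_i$ is that of $|\sum_i\pm|b_i||$ with independent uniform signs. Since $m_i$ and $\gb_i$ are independent under the Gaussian law,
\[
\E_\Q Z^2=\E_\Q\|\bb\|^2=\sum_{i=0}^d\frac{\E m_i^2\;\E\|\gb_i\|^2}{d\,(d+1)!}=1 .
\]

The relation $\G\mb=\mathbf 0$ gives $\sum_ib_i\ub_i=\mathbf 0$, so $\be=\bb/Z$. Expanding the determinant with columns $(\ub_i,1)$ along its last row gives
\[
d!\,V(\U)\prod_j\|\gb_j\|=\Big|\sum_im_i\|\gb_i\|\Big|=\sqrt d\,\|\mb\|\,|Z| .
\]
Thus the density of $Z^2\,d\Q$ relative to the Gaussian law is proportional to $V(\U)^2\prod_j\|\gb_j\|^2$. The lengths and directions of standard Gaussian vectors are independent, so $\U$ has law $\Lambda_d$.

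Finally, $\Q$ is the uniform mixture of the laws with densities $m_i^2/d!$. Under the $i$th of these, $\|\gb_j\|^2$ is chi-squared, with $d$ degrees of freedom if $j=i$ and $d+2$ otherwise. Chi-squared tail bounds and a union bound give $\max_j\big|\|\gb_j\|/\sqrt d-1\big|\to0$ in $\Q$-probability. A uniform point on the sphere satisfies $\|\kb\|_\infty\to0$ and $\|\kb\|_1/\sqrt d\to\sqrt{2/\pi}$ in probability. Hence the same two limits hold for $\bb$, and $\|\bb\|\to1$. The Berry--Esseen theorem, applied to the random signs conditionally on $(|b_i|)_i$, now gives $|Z|\to|\xi|$ in distribution.
\end{proof}

\begin{theorem}\label{thm:dimension}
For all $d\ge2$ and $\rho>0$,
\begin{equation}\label{eqn:lower}
\Psi_d(\rho)\ge1-\rho\,d\,\big(1+\sqrt{d+1}\big).
\end{equation}
For every $s>0$,
\begin{equation}\label{eqn:profile}
\lim_{d\to\infty}\Psi_d\big(s\,d^{-3/2}\big)=\sqrt{\frac2\pi}\int_0^\infty x^2\exp\Big(-\frac{x^2}2-\sqrt{\frac2\pi}\,\frac sx\Big)\,dx .
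\end{equation}
Consequently, $\Psi_d(\rho_d)\to1$ if and only if $d^{3/2}\rho_d\to0$, and $\Psi_d(\rho_d)\to0$ if and only if $d^{3/2}\rho_d\to\infty$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:gauss} and the Cauchy--Schwarz inequality,
\[
\int\|\be\|_1\,d\Lambda_d=\E_\Q\big[|Z|\,\|\bb\|_1\big]\le\sqrt{d+1}\;\E_\Q\big[|Z|\,\|\bb\|\big]\le\sqrt{d+1}.
\]
Now \eqref{eqn:lower} follows from $(1-x)_+^d\ge1-dx$ and $t/2\le\rho$.

Lemma \ref{lem:gauss} also gives
\[
\Psi_d(\rho)=\E_\Q\Big[Z^2\Big(1-\frac{Y}{d}\Big)_+^d\Big],\qquad Y:=\frac{td}2\Big(1+\frac{\|\bb\|_1}{|Z|}\Big).
\]
For $\rho=s\,d^{-3/2}$, the pair $(|Z|,Y)$ converges in distribution to $(|\xi|,\,s\sqrt{2/\pi}/|\xi|)$. The variables $Z^2$ are uniformly integrable, because they converge in distribution to $\xi^2$ and have the same mean as $\xi^2$. The other factor lies in $[0,1]$. So the expectation converges to $\E[\xi^2\exp(-s\sqrt{2/\pi}/|\xi|)]$, which is \eqref{eqn:profile}.

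This limit lies strictly between $0$ and $1$. It tends to $1$ as $s\to0$ and to $0$ as $s\to\infty$. The last statement follows because $\Psi_d$ is nonincreasing.
\end{proof}

\subsection{Random Dictionaries of Any Size}

In high dimension, Theorem \ref{thm:universal}(i) is informative only for exponentially many atoms, since $p\le2^{-d}$. With fewer atoms the simplex $S$ can be large, and the density varies across it. We now give a bound that holds for every $n$.

In this subsection $f$ is log-concave, and $r>0$ and $A\ge0$ satisfy
\begin{equation}\label{eqn:assumption}
f\ge e^{-A}\sup f\quad\text{on }B(\y,r).
\end{equation}
Then $P_n>0$. We write $\Pb_*$ and $\E_*$ for probability and expectation conditional on $\y\in\CH(\X)$. Under $\Pb_*$, the tuple $S$ has density $F_n/P_n$ on $\Omega$. Let $N=n-d-1$ and
\[
W(S)=\frac{N\mu(B_S)}{1-\mu(B_S)},
\]
with $W=0$ if $N=0$. The first lemma is the sampling lemma in our setting.

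\begin{lemma}\label{lem:sampling}
$\E_*W\le d+1$.
\end{lemma}

\begin{proof}
Let $N\ge1$. Wherever $F_n>0$, \eqref{eqn:density} gives $F_n/(1-\mu(B_S))=(n/N)F_{n-1}$. Since $P_{n-1}\le P_n$, we obtain $\E_*[1/(1-\mu(B_S))]\le n/N$. Hence $\E_*W\le n-N=d+1$.
\end{proof}

The next lemma shows that a small deformation of simplices loses little probability, at a rate that does not involve $n$.

\begin{lemma}\label{lem:push}
Let $E,H\subset\Omega$ be Borel sets, with $H$ closed under multiplication by scalars in $(0,1]$. Let $T:E\to H$ be a Borel injection, and suppose that $\theta,\eta>0$ satisfy the following.
\begin{enumerate}[label=(\alph*)]
\item $\vol T(E')\ge(1-\theta)\vol E'$ for all Borel sets $E'\subset E$.
\item $T$ moves every vertex by at most $\eta r$.
\item For each $S\in E$ there is a vector $\eb$ with $\|\eb\|\le\eta r$ and $B_{T(S)}\subset B_S+\eb$.
\end{enumerate}
Then $\Pb_*(H)\ge\Pb_*(E)-\theta-3(d+1)(d+A)\eta$.
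\end{lemma}

\begin{proof}
Put $a=(d+A)\eta$. We may assume that $\theta<1$ and $3(d+1)a<1$. If $\|\eb\|\le\eta r$, then $(\x+\eb)/(1+\eta)$ is a convex combination of $\x$ and $\eb/\eta\in B(\mathbf 0,r)$, with weight $\eta/(1+\eta)$ on the latter. Log-concavity and \eqref{eqn:assumption} give
\begin{equation}\label{eqn:shift}
f\Big(\frac{\x+\eb}{1+\eta}\Big)\ge e^{-A\eta}f(\x)\qquad(\x\in\R^d,\ \|\eb\|\le\eta r).
\end{equation}
We therefore follow $T$ by a contraction, and put $T'(S)=T(S)/(1+\eta)\in H$.

Fix $S\in E$ with $F_n(S)>0$. Write $B=B_S$ and $B'=B_{T'(S)}$, and take $\eb$ from (c). The circumscribed balls are convex and contain the origin, so $B'\subset B_{T(S)}\subset B+\eb$ and $(B'-\eb)/(1+\eta)\subset B$. By \eqref{eqn:shift},
\[
\mu(B)\ge(1+\eta)^{-d}e^{-A\eta}\mu(B')\ge e^{-a}\mu(B').
\]
Thus $\mu(B')\le(1+2a)\mu(B)$, and Bernoulli's inequality gives
\[
\big(1-\mu(B')\big)^N\ge\big(1-\mu(B)\big)^N\big(1-2aW(S)\big)_+ .
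\]
By (b), we can also apply \eqref{eqn:shift} to each vertex. Together these estimates give
\[
F_n(T'(S))\ge e^{-(d+1)A\eta}\big(1-2aW(S)\big)_+F_n(S).
\]
The injection $T'$ multiplies volume by at least $(1-\theta)e^{-d(d+1)\eta}$. Therefore
\begin{align*}
\Pb_*(H)&\ge(1-\theta)\,e^{-(d+1)a}\,\E_*\big[\mathbf 1_E\,(1-2aW)_+\big]\\
&\ge\Pb_*(E)-\theta-(d+1)a-2a\,\E_*W,
\end{align*}
and Lemma \ref{lem:sampling} completes the proof.
\end{proof}

By \eqref{eqn:criterion}, recovery fails only if some $\alpha_i$ is small or some $\beta_i$ is large. We exclude these possibilities with three deformations.

\begin{theorem}\label{thm:alln}
Let $f$ be log-concave and satisfy \eqref{eqn:assumption}. For all $n\ge d+1$, $\rho>0$ and $D\ge r$,
\[
\Pb_*(\rho^*\le\rho)\ \le\ 46\,(d+1)^{3/2}(d+A)\,\frac Dr\,\rho^{1/4}+3\,\Pb_*(\diam S>D).
\]
\end{theorem}

\begin{proof}
Put
\[
\gamma=3(d+1)(d+A)\frac Dr,\qquad \sigma=\big(8(d+1)^2\rho\big)^{1/4},\qquad q=\Pb_*(\diam S>D).
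\]
Since $27\cdot8^{1/4}<46$, it suffices to bound the probability by $9\gamma\sigma+3q$. We may assume that $\sigma<1$. Note that $\gamma\ge3d(d+1)$, and that a displacement $\eta r=xD$ contributes $\gamma x$ to the loss in Lemma \ref{lem:push}. Let $E=\{S\in\Omega:\diam S\le D\}$. Each target set below is closed under contraction, since it is defined by scale-invariant conditions and possibly an upper bound on $R$.

\medskip
\noindent\textit{Step 1: the query is not close to a facet.} Let $H'=\{\min_i\alpha_i>\sigma/(d+1)\}$. Keep $R$ and $\U$ fixed, and replace each $\alpha_i$ by $(1-\sigma)\alpha_i+\sigma/(d+1)$. This is an injection $E\to H'$. By Lemma \ref{lem:coords}, it multiplies volume by $(1-\sigma)^d\ge1-d\sigma$. By \eqref{eqn:coords}, it translates $S$ by $-\sigma$ times its centroid, a vector of length at most $\sigma D$. Lemma \ref{lem:push} gives
\begin{equation}\label{eqn:step1}
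\Pb_*(H')\ge1-q-d\sigma-\gamma\sigma\ge1-q-2\gamma\sigma .
\end{equation}

\noindent\textit{Step 2: the simplex is not small relative to its sphere.} Let $H''=\{\diam S>\sigma R\}$. We describe $S$ by $\al$ and the edges $\z_i=\x_i-\x_0$, $1\le i\le d$, so that $\x_0=-\sum_{i\ge1}\alpha_i\z_i$. Invert the edges by putting $\ab_i=\z_i/\|\z_i\|^2$. Lebesgue measure on $\Omega$ is
\begin{equation}\label{eqn:inverted}
\frac{|\det[\z_1,\ldots,\z_d]|}{d!}\,\prod_{i=1}^d d\z_i\;d\al
=\frac{|\det[\ab_1,\ldots,\ab_d]|}{d!}\,\prod_{i=1}^d\frac{d\ab_i}{\|\ab_i\|^{2d+2}}\;d\al .
\end{equation}
Let $\nb=(\cb-\x_0)/R$ and $\tau=1/(2R)$. The equation $\|\z_i-R\nb\|=R$ says that $\langle\ab_i,\nb\rangle=\tau$. So $\ab_i=\tau\nb+\hb_i$ with $\hb_i\perp\nb$. Keep $\al$, $\nb$ and all $\hb_i$ fixed, and replace $\tau$ by
\[
\tilde\tau=\tau+\sigma\min_i\|\hb_i\| .
\]
This map is injective. We mark the new quantities with a tilde. For an index $i$ that attains the minimum, $\|\hb_i\|<\tilde\tau/\sigma$. Then $\|\tilde\ab_i\|<2\tilde\tau/\sigma$, that is, $\|\tilde\z_i\|>\sigma\tilde R$. Hence the image lies in $H''$.

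By \eqref{eqn:BPplane}, the map preserves $\prod_id\ab_i$. The determinant on the right of \eqref{eqn:inverted} is proportional to $\tau$, so it does not decrease. Also $\|\tilde\ab_i\|\le(1+\sigma)\|\ab_i\|$ for all $i$. Volume is therefore multiplied by at least $(1+\sigma)^{-2d(d+1)}\ge1-2d(d+1)\sigma$.

For $S\in E$, the distance formula for inversion gives
\[
\|\tilde\z_i-\z_i\|=\frac{\tilde\tau-\tau}{\|\tilde\ab_i\|\,\|\ab_i\|}\le\sigma\|\z_i\|\le\sigma D .
\]
So $\x_0$ moves by a vector $\eb$ of length at most $\sigma D$, and every vertex moves by at most $2\sigma D$. The new ball has center $\x_0+\eb+\tilde R\nb$ and radius $\tilde R\le R$, so it lies in $B_S+\eb$. Lemma \ref{lem:push} gives
\begin{equation}\label{eqn:step2}
\Pb_*(H'')\ge1-q-2d(d+1)\sigma-2\gamma\sigma\ge1-q-3\gamma\sigma .
\end{equation}

\noindent\textit{Step 3: a vertex with $\beta_i>0$ is not close to the opposite facet.} Fix $i$. Now let $\nb$ be the unit normal to the hyperplane through $\{\ub_j:j\ne i\}$ that points toward $\ub_i$. These $\ub_j$ make a common angle $\phi_0$ with $\nb$, and $\ub_i$ makes an angle $\phi<\phi_0$. Taking the inner product of $\sum_j\beta_j\ub_j=\mathbf 0$ with $\nb$ gives
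\begin{equation}\label{eqn:beta}
\beta_i=\frac{-\cos\phi_0}{\cos\phi-\cos\phi_0}.
\end{equation}
In particular, $\beta_i>0$ if and only if $\phi_0>\pi/2$. Put $s=\sigma^2/(d+1)$ and
\[
E_i=\{R<D/\sigma,\ \phi_0>\pi/2\},\qquad H_i=E_i\cap\{\phi<(1-s)\phi_0\}.
\]
Keep $R$, $\al$ and the other $\ub_j$ fixed, and slide $\ub_i$ along its meridian toward $\nb$ until its angle is $(1-s)\phi$. This is an injection $E_i\to H_i$, and it does not decrease $V(\U)$. Concavity of the sine on $[0,\pi]$ gives $\sin((1-s)\phi)\ge(1-s)\sin\phi$. So the factor $\sin^{d-2}\phi\,d\phi$ of surface measure is multiplied by at least $(1-s)^{d-1}\ge1-ds$. By Lemma \ref{lem:coords}, the same bound holds for volume in $\Omega$.

By \eqref{eqn:coords}, the center and each vertex move by at most $\pi sR\le\pi sD/\sigma$, and the radius is unchanged. Since $H_i\subset E_i$, Lemma \ref{lem:push} gives
\begin{equation}\label{eqn:step3}
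\Pb_*(E_i\setminus H_i)\le ds+\frac{\pi\gamma s}{\sigma}\le\frac{4\gamma\sigma}{d+1}.
\end{equation}

\noindent\textit{Step 4: conclusion.} By \eqref{eqn:step1}, \eqref{eqn:step2} and \eqref{eqn:step3}, with probability at least $1-9\gamma\sigma-3q$ the tuple $S$ lies in $E\cap H'\cap H''$ and in none of the sets $E_i\setminus H_i$. We verify \eqref{eqn:criterion} for such a tuple. Note that $R<D/\sigma$. Only indices with $\beta_i>0$ need to be checked, and for these $S\in H_i$.

In the notation of Step 3, let $\psi=\pi-\phi$ and $\psi_0=\pi-\phi_0<\pi/2$. Every $\ub_j$ is within distance $2\sin(\psi/2)$ of $-\nb$. Since $S\in H''$, this forces $\sin(\psi/2)>\sigma/4$. The angle $(\psi+\psi_0)/2$ lies in $[\psi/2,3\pi/4]$, so its sine is also at least $\sigma/4$. Since $S\in H_i$, the angle $(\psi-\psi_0)/2$ lies in $[s\pi/4,\pi/2]$, so its sine is at least $s/2$. Hence
\[
\cos\phi-\cos\phi_0=2\sin\frac{\psi+\psi_0}2\,\sin\frac{\psi-\psi_0}2\ge\frac{\sigma s}4 .
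\]
By \eqref{eqn:beta}, $\beta_i\le4(d+1)/\sigma^3$. Using $t\le2\rho$, the definition of $\sigma$, and $S\in H'$, we obtain
\[
t\beta_i\le\frac{8(d+1)\rho}{\sigma^3}=\frac{\sigma}{d+1}<\alpha_i .\qedhere
\]
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Comparison of Theoretical Bounds}

Take the atoms $(-1,0)$, $(1,0)$, $(0,\frac12)$ and the query $\y=(0,h)$ with $0<h\le\frac15$. The circumcenter is $(0,-\frac34)$, so $\al=(\frac12-h,\frac12-h,2h)$ and $\be=(\frac54,\frac54,-\frac32)$. Also $\delta=h$ and $C=\frac34+h$. Therefore
\[
\rho^*=\frac{1-2h}{3+4h},\qquad \frac{\delta^2}C=\frac{4h^2}{3+4h}.
\]
As $\y$ approaches the long edge, the bound \eqref{eqn:old} tends to $0$ and the true threshold tends to $\frac13$.

In general, \eqref{eqn:criterion} shows that a facet imposes no constraint when its hyperplane separates the circumcenter from the simplex. This gives a mechanism for the observation in \cite[Section 4.1]{mueller} that some queries near the edge of a triangle are recovered at large $\rho$.

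\subsection{Uniform and Gaussian Atoms}

\begin{corollary}\label{cor:examples}
Let $0<\varepsilon<1$. In each of the following cases, for every $n\ge d+1$, \eqref{eqn:relaxed} recovers $S$ with probability at least $1-\varepsilon$, conditionally on $\y\in\CH(\X)$.
\begin{enumerate}[label=(\roman*)]
\item The atoms are uniform in a convex body of diameter $D$ that contains $B(\y,r)$, and $\rho\le(\varepsilon r/(46D))^4(d+1)^{-10}$.
\item The atoms are standard Gaussian, $\|\y\|\le2\sqrt d$, and $\rho\le c_0\,\varepsilon^4d^{-10}(d^2+\log(6/\varepsilon))^{-2}$. Here $c_0>0$ is an absolute constant.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply Theorem \ref{thm:alln} with $A=0$. Its last term vanishes.

For (ii), \eqref{eqn:assumption} holds with $r=1$ and $A=5d$. It remains to bound the diameter of $S$. Contracting $S$ toward $\y$ by the factor $\frac12$ multiplies volume in $\Omega$ by $2^{-d(d+1)}$ and replaces $B_S$ by a subset of itself. By log-concavity, it multiplies each $f(\x_i)$ by at least $(f(\y)/f(\x_i))^{1/2}$. Since $F_n/P_n$ has total mass one, it follows that, in the original coordinates,
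\[
\E_*\exp\Big(\frac14\sum_{\x\in S}\big(\|\x\|^2-\|\y\|^2\big)\Big)\le2^{d(d+1)} .
\]
We have $(\diam S)^2\le2\sum_{\x\in S}\|\x\|^2$, so Markov's inequality gives
\[
\Pb_*(\diam S>D)\le\exp\big(2d(d+1)-D^2/8\big).
\]
Take $D^2=16d(d+1)+8\log(6/\varepsilon)$. The last term in Theorem \ref{thm:alln} is then at most $\varepsilon/2$, and so is the first if $c_0$ is small enough.
\end{proof}

For large dictionaries, Theorems \ref{thm:universal} and \ref{thm:dimension} give far better values. In the plane, for example, \eqref{eqn:lower} shows that $\rho=10^{-3}$ has limiting recovery probability above $0.994$, for every density and $\mu$-almost every query.

\section{Conclusion}\label{sec:conclusion}

Problem \eqref{eqn:relaxed} moves the query directly away from the circumcenter of its Delaunay simplex, and it recovers that simplex exactly as long as the moved point stays in the interior. This condition is scale invariant, so the regularization does not need to shrink as a random dictionary grows. The critical scale is $d^{-3/2}$ for large dictionaries. In the settings of Corollary \ref{cor:examples}, a polynomially small $\rho$ suffices for dictionaries of every size.

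The sharp scale is established only when $n$ is large in terms of $d$. We have not determined the best exponents of $d$ and $\rho$ in Theorem \ref{thm:alln}. In particular, the true order of $\rho^*$ when $n$ is proportional to $d$ remains open.

\end{document}
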